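# Localizing 3D Objects from Noisy Perspective Contours: Sample Size Bounds for a Camera That Keeps Its Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random contour points are needed to localize a known 3D object defined by $k$ polynomials of degree at most $m$. The points carry a location error $\Delta$. The camera stays at least one radius away from a ball containing the object, and keeps that ball in view. Let $M=km^3$ if hidden contours are counted, and $M=m^3$ if they are removed. For small $\epsilon,\delta,\Delta$, for $m\ge4$ and for $M\ge(\epsilon\Delta)^{-3}$, the worst-case number of points needed for accuracy $\epsilon$ and confidence $1-\delta$ is

$$\Theta\!\left(\frac{\min\{\ln M,\ \Delta^{-2}\epsilon^{-1/2}\}+\ln(1/\delta)}{\epsilon}\right).$$

Thus the number of faces of an opaque object is irrelevant, and the growth with algebraic complexity eventually stops. With hidden contours counted, $m\ge4$ fixed, and the other parameters in a specified asymptotic range, the number is $(2+o(1))\,\epsilon^{-1}\ln k$.

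## Introduction

A localization procedure receives points scattered around the image contour of a known object, and must reject every pose whose contour differs substantially from the true one. Lindenbaum and Ben-David (94) bounded the VC-dimension of this task asymptotically by $712\log(km)$. By (Blumer et al. 89), it follows that $O(\epsilon^{-1}(\log(km)\log(1/\epsilon)+\log(1/\delta)))$ points suffice.

That argument does not use the fact that the data are uniform on a band of known width. We ask how far the bound can be improved when this is used, for a camera that keeps its distance. In the parameter ranges stated in Theorems 1 and 2, the answers are as follows.

- For opaque objects the dependence on $k$ disappears. The dependence on $m$ does not, even for a single smooth surface close to a sphere.
- With or without occlusion, the logarithmic growth stops at order $\Delta^{-2}\epsilon^{-3/2}$, and this order is attained.
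- Without occlusion, as in the original analysis, and for fixed $m\ge4$, the coefficient of $\epsilon^{-1}\ln k$ is exactly 2.

The upper bounds come from a convexity property: locally, and up to a change in the size of a pixel, the viewpoints from which that pixel is free of contours form a convex set. The lower bounds come from objects that display prescribed pictures to prescribed viewpoints. They remain valid if more camera poses are allowed.

The VC-dimension approach is developed in (Goldberg and Jerrum 95) and (Lindenbaum and Ben-David 99). Ben-David and Lindenbaum (98) also study the $\epsilon$-entropy of transformed semi-algebraic sets, and Lindenbaum (95) gives bounds of a different, geometric kind. We know of no earlier matching bounds for perspective contours. Covering arguments for a fixed distribution go back to (Benedek and Itai 91). Jog (20) showed that unions of equal balls are learnable under Gaussian measure despite their infinite VC-dimension, and the exponent $3/2$ is familiar from set estimation (Mammen and Tsybakov 95).

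Views at finite resolution were considered in (Eggert et al. 92) and (Shimshoni and Ponce 97), and the stability of contours in a different metric in (Edelsbrunner et al. 11). Our construction uses the birth of small contours described by Koenderink and van Doorn (76), and is inspired by Falconer's digital sundial, a fractal with prescribed shadows (Falconer 86). For generic surfaces, the degrees of the loci of viewpoints where such events occur are classical (Kohn et al. 17).

We first describe the task and count the distinguishable views of an object. We then construct the hard objects and derive the sample sizes.

## Tools from geometry and statistics

The letters $c,C$ denote positive absolute constants, and $|T|$ is the area of a planar set $T$. We use five known facts.

**(F1)** The complement of the zero set of a nonzero polynomial of degree $D$ in $\mathbb R^3$ has $O(D^3)$ components (Warren 68).

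**(F2)** Define the degree of a complex affine variety as the sum of the degrees of its irreducible components. It does not increase on intersecting with an affine subspace, or on taking the closure of a linear image. A proper subvariety of degree $D$ lies in the zero set of a nonzero polynomial of degree at most $D$ (Heintz 83).

**(F3)** For every $\gamma>0$, a single cell in an arrangement of $n$ algebraic surface patches of bounded description complexity in $\mathbb R^3$ has $O(n^{2+\gamma})$ vertices (Halperin and Sharir 95).

**(F4)** A uniformly bounded, uniformly Lipschitz family of convex functions on a fixed interval has a $\xi$-net of size $\exp O(\xi^{-1/2})$ in the supremum norm (Bronshtein 76).

**(F5)** Suppose that laws indexed by $\sigma\in\{0,1\}^d$ are within total variation distance $1/2$ whenever their indices differ in one bit. Then, for some $\sigma$, any given estimator of $\sigma$ errs in at least $d/4$ bits in expectation (Assouad's lemma; Tsybakov 09).

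## The localization task

### Objects and contours

An *object of degree $(k,m)$* is a nonempty compact subset $V$ of the closed unit ball, defined by a Boolean combination of sign conditions on at most $k$ nonzero polynomials $f_i$ of degree at most $m$.

A point $s\in\partial V$ is *regular* if exactly one $f_i$ vanishes there and $\nabla f_i(s)\ne0$. The other boundary points are *edge points*. As in (Lindenbaum and Ben-David 94), every junction of two polynomial surfaces is therefore an edge. A *contour point* for a viewpoint $v$ is an edge point, or a regular point with $(v-s)\cdot\nabla f_i(s)=0$.

We treat two models together.

- In the **transparent** model, $\Gamma(v)$ is the set of unit directions from $v$ to all contour points, and $M=km^3$.
- In the **opaque** model, $\Gamma(v)$ uses only those contour points that are the first point of $V$ on their ray, and $M=m^3$.

The *silhouette* is the set of directions whose rays meet $V$. Its boundary lies in $\Gamma(v)$ in both models, because a transversal intersection at a regular point persists for nearby rays.

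### Poses and data collection

The camera has focal length 1. A pose $t$ consists of its orientation and its centre $v$. The pose is *admissible* if $\|v\|\ge2$ and the unit ball lies within $60^\circ$ of the optical axis. The *view* $X_t\subset\mathbb R^2$ is the perspective image of $\Gamma(v)$. It is nonempty and lies in a disc of radius $\sqrt3$.

The *extended boundary* $X_t^\Delta$ is the open $\Delta$-neighbourhood of $X_t$, where $0<\Delta\le1$. The data are $N$ independent uniform points of $X_t^\Delta$.

### The error measure

A pose $t'$ is *consistent* if $X_{t'}^\Delta$ contains the data. Its error is

$$E(t,t')=|X_t^\Delta\setminus X_{t'}^\Delta|\,/\,|X_t^\Delta|.$$

Let $N_V$ be the least $N$ such that, for every admissible $t$, with probability at least $1-\delta$ all consistent admissible poses have error at most $\epsilon$. Let $N^*$ be the supremum of $N_V$ over objects of degree $(k,m)$.

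## Upper bounds - The number of distinguishable views

### Contour-free cones

Fix a direction $u$. Let $K(v,r)$ be the open cone with apex $v$, axis direction $u$ and half-angle $r<\pi/2$. Its directions form a spherical cap. A *sheet* is a smooth graph $\{v+\rho(w)w\}$ over this whole cap that lies in $\partial V$ and has no contour point for $v$.

**Lemma 1.** *Let $\|v\|\ge2$ and $K=K(v,r)$. Every sheet lies on a single surface $f_i=0$ and is a connected component of $\partial V\cap K$. If $\Gamma(v)$ misses the cap of $K$, then:*

1. *in the transparent model, $\partial V\cap K$ is a union of at most $km$ sheets;*
2. *in the opaque model, either $V\cap K=\emptyset$, or the first points of $V$ on the rays of $K$ form a sheet.*

**Proof:** Near a boundary point that is not a contour point, $\partial V$ lies on one surface $f_i=0$ and is a graph over the directions from $v$. So $i$ is constant on a sheet, and the sheet is open in $\partial V\cap K$. It is also relatively closed and connected.

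In case 1, the map from $\partial V\cap K$ to the cap is a proper local diffeomorphism. It is therefore a covering, and is trivial because the cap is simply connected. A ray transversal to $f_i=0$ at some point meets it at most $m$ times, which bounds the number of sheets.

In case 2, let $\rho(w)\in[1,\infty]$ be the distance to the first point of $V$ in direction $w$. By compactness, $\rho$ is lower semicontinuous and $\{\rho<\infty\}$ is closed. The local graphs show that this set is open and that $\rho$ is upper semicontinuous on it. Hence the set is empty or the whole cap, and $\rho$ agrees locally with the graphs. $\square$

### A convexity property

Let $0<\eta<1/10$. Let $U$ be a set of viewpoints with $\|v\|\ge2$, of diameter at most $\eta/100$. Call $v\in U$ *lit* if $\Gamma(v)$ has a point at angle less than $\eta$ from $u$. Call it *dark* if $\Gamma(v)$ has no point at angle less than $4\eta$ from $u$.

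**Lemma 2.** *There is a concave function $\varphi:\mathbb R^3\to\mathbb R$ that is positive at all dark viewpoints and nonpositive at all lit ones. Either $\varphi\equiv\pm1$, or $\varphi=\min_\alpha\varphi_\alpha$, where*

$$\varphi_\alpha(v)=\min_{s\in S_\alpha}h_\alpha(s,v),\qquad h_\alpha(s,v)=\pm(v-s)\cdot\nabla f_{i(\alpha)}(s).\tag{1}$$

*Here, for some $v_0\in U$, each $S_\alpha$ is the part of a sheet of $K(v_0,4\eta)$ lying in the closure of $K(v_0,2\eta)$. There is one index $\alpha$ in the opaque model, and there are at most $km$ in the transparent model.*

**Proof:** We repeatedly use the following fact. If $v,v'\in U$ and $\|s-v\|\ge1/2$, then the directions of $s$ from $v$ and from $v'$ differ by less than $\eta/10$.

If no viewpoint is dark, take $\varphi\equiv-1$. Otherwise choose a dark $v_0$, and take the sheets supplied by Lemma 1 in $K(v_0,4\eta)$. If there are none, no viewpoint is lit, and we take $\varphi\equiv1$. Otherwise use (1), with the signs chosen so that $h_\alpha(s,v_0)>0$ on $S_\alpha$. As a minimum of affine functions of $v$, each $\varphi_\alpha$ is concave.

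Consider a ray from $v\in U$ at angle less than $\eta$ from $u$. From distance $1/2$ onwards it stays in $K(v_0,2\eta)$. At distance $1/2$ it is in front of every sheet, as seen from $v_0$, and eventually it is behind every sheet. So it meets each $S_\alpha$. The signed polynomial $\pm f_{i(\alpha)}$ is positive just in front of the sheet, so

$$h_\alpha(s,v)\ge0\quad\text{at the first point } s \text{ where the ray meets } S_\alpha.\tag{2}$$

In the opaque model the region in front of the sheet misses $V$. This point $s$ is then the first point of $V$ on the ray.

Suppose $v$ is lit. In either model, the contour point responsible lies in some $S_\alpha$. It is regular, so $h_\alpha$ vanishes there, and $\varphi(v)\le0$.

Suppose $v$ is dark. Every $S_\alpha$ lies in $K(v,4\eta)$. In the transparent model it therefore has no contour point for $v$. In the opaque model, $S_\alpha$ is connected and meets the sheet of first points seen from $v$. By Lemma 1 it is contained in that sheet, and again has no contour point for $v$. So $h_\alpha(\cdot,v)$ has no zero on the compact connected set $S_\alpha$. By (2), its minimum is positive. $\square$

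Thus, for an opaque object, one polynomial controls each pixel throughout $U$. This is what removes $k$ from the bounds.

**Lemma 3.** *There is a nonzero real polynomial $P(v,z)$ of degree $O(M)$ with $P(v,\varphi(v))=0$ for all $v\in\mathbb R^3$.*

**Proof:** The constant case is trivial. Fix one of the signed polynomials $f=\pm f_{i(\alpha)}$, and put $h=(v-s)\cdot\nabla f$. Let $g=0$ be the quadratic equation of $\partial K(v_0,2\eta)$.

On the boundary of $S_\alpha$, the gradients of $f$ and $g$ are independent, since the ray from $v_0$ lies in $g=0$ and is transversal to $f=0$. By Lagrange multipliers, $(v,\varphi_\alpha(v))$ lies in the projection to $(v,z)$ of the complex variety

$$Y=\{(s,v,\lambda,\mu,z):\ f=0,\ \ \mu g=0,\ \ \nabla_sh=\lambda\nabla f+\mu\nabla g,\ \ h=z\}.$$

The equations have degree at most $m+1$ in $s$, and are jointly affine in the other six variables. So $Y$ is a linear section of the Segre-Veronese embedding of $\mathbb C^3\times\mathbb C^6$ of bidegree $(m+1,1)$. That embedding has degree $\binom93(m+1)^3$. By (F2), the closure of the projection of $Y$ has degree $O(m^3)$.

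Now fix $v$. On each irreducible component of the fibre, $\mu\equiv0$ or $g\equiv0$. Hence $dz=\lambda\,df+\mu\,dg=0$ on its smooth part. So $z$ takes finitely many values for each $v$, and the projection has dimension at most 3. By (F2), a nonzero polynomial of degree $O(m^3)$ vanishes on it. Take a nonzero real or imaginary part.

Finally, multiply over the signed polynomials $f$ that occur. There is one in the opaque model, and there are at most $2k$ in the transparent model. $\square$

### Partitioning the pose space

Let $\nu(\eta)$ be the least number of classes into which the admissible poses can be divided so that views in one class are within Hausdorff distance $\eta$.

**Lemma 4.** *For $0<\eta<1/10$, we have $\nu(\eta)\le C\eta^{-C}M^3$. For every $\gamma>0$, we also have $\nu(\eta)\le C_{m,\gamma}\,\eta^{-C}k^{2+\gamma}$.*

**Proof:** From $\|v\|>1/\eta$, the set $\Gamma(v)$ is within $O(\eta)$ of a single direction, so these viewpoints need only $O(\eta^{-2})$ classes. Divide the other viewpoints into $O(\eta^{-6})$ sets $U$ as above. Choose $O(\eta^{-2})$ directions $u$ such that every direction is at angle less than $\eta$ from one of them.

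Within $U$, define the *pattern* of $v$ to be $\{u:\varphi_u(v)>0\}$, with $\varphi_u$ given by Lemma 2. If $v$ and $v'$ have the same pattern and one of them is lit for $u$, then the other is not dark for $u$. Hence $\Gamma(v)$ and $\Gamma(v')$ are within Hausdorff distance $5\eta$.

Orientations can be divided into $O(\eta^{-3})$ classes of diameter $\eta$, and perspective projection is Lipschitz on the field of view. After rescaling $\eta$, it remains to count the patterns in one $U$. Choose a witness viewpoint for each.

*First bound.* Choose $z>0$ below every positive value of a $\varphi_u$ at a witness, and such that no polynomial $P_u(\cdot,z)$ from Lemma 3 vanishes identically. Move the witnesses slightly off the zero set of $\prod_uP_u(\cdot,z)$, preserving the signs of all $\varphi_u-z$. These signs are constant on each component of the complement of that zero set. By (F1), there are $O((\eta^{-2}M)^3)$ patterns.

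*Second bound.* Constants may now depend on $m$ and $\gamma$. Ignore the constant functions $\varphi_u$. Each $S_\alpha$ is a component of the intersection of an algebraic surface with a closed cone, so $\varphi_\alpha$ is semi-algebraic of bounded complexity.

Choose generic levels $z_\alpha>0$, below the positive values of $\varphi_\alpha$ at the witnesses. Each surface $\varphi_\alpha=z_\alpha$ consists of boundedly many patches. By semi-algebraic dimension theory and Sard's theorem, no four of these surfaces meet, and any three meet only transversally, at smooth points. Let $D_u$ be the open convex set on which $\varphi_\alpha>z_\alpha$ for all $\alpha$ belonging to $u$.

Fix an open ball $B$ containing the witnesses. For a pattern $I$, let $O_I$ be the set of $v\in B$ such that $v\in D_u$ for each $u\in I$, and each $u\notin I$ has an index $\alpha$ with $\varphi_\alpha(v)<z_\alpha$. This set contains the witness of $I$. Let $x$ be the lexicographically least point of its closure.

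Call $\alpha$ *active* if $\varphi_\alpha(x)=z_\alpha$, and $\varphi_\beta(x)\ge z_\beta$ for every $\beta$ belonging to the same $u$. At most three indices are active. Near $x$, membership in $O_I$ depends only on $B$ and on the signs of the active functions $\varphi_\alpha-z_\alpha$. The point $x$ determines whether $u\in I$ for each $u$ without an active index, so it serves at most eight patterns. There are two cases.

- At most two indices are active. Then $x$ is a local lexicographic minimum of one of $O((\eta^{-2}k)^2)$ closed semi-algebraic sets of bounded complexity. The local minima of such a set form a semi-algebraic set of bounded complexity that contains no arc, so there are $O(1)$ of them.
- Three indices are active, belonging to $u,u',u''$, not necessarily distinct. Then $x$ is a transversal vertex of $D_u\cap D_{u'}\cap D_{u''}$. By convexity, this set is a single cell in an arrangement of $O(k)$ patches. By (F3), there are $O(\eta^{-6}k^{2+\gamma})$ such points in all.

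Adding the two counts proves the second bound. $\square$

### From views to data features

**Lemma 5.** *For $0<\epsilon,\delta<1$ and $0<\zeta\le1/2$,*

$$N_V\le\left\lceil\frac{\min\{\ln\nu(c\zeta\epsilon\Delta),\ C\Delta^{-2}(\zeta\epsilon)^{-1/2}\}+\ln(1/\delta)}{(1-\zeta)\epsilon}\right\rceil.$$

**Proof:** Let $T$ be the true extended boundary. Suppose that $\mathcal B$ is a finite family of sets, and that for each hypothesized extended boundary $H$ there is $B\in\mathcal B$ with

$$H\cap T\subset B,\qquad |(B\setminus H)\cap T|\le\zeta\epsilon|T|.$$

If $H$ is consistent and has error above $\epsilon$, then all the data lie in a member of $\mathcal B$ that covers at most a fraction $1-(1-\zeta)\epsilon$ of $T$. This has probability at most $\#\mathcal B\cdot e^{-(1-\zeta)\epsilon N}$. We construct two such families.

Tile the plane by squares of side $\Delta/2$, and keep the $A$ squares within distance $2\Delta$ of $T$. A maximal $2\Delta$-separated subset of the true view has at most $|T|/(\pi\Delta^2)$ points, and every kept square is within $6\Delta$ of one of them. Hence $A\le C|T|/\Delta^2\le C\Delta^{-2}$.

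Take a disc of radius $r\in[\Delta,2\Delta]$, centred in a square at offset $y$ from the square's centre, so that $\|y\|<\Delta/2$. About the square's centre it has radial function

$$\rho(\theta)=y\cdot e_\theta+\sqrt{r^2-\|y\|^2+(y\cdot e_\theta)^2},\qquad e_\theta=(\cos\theta,\sin\theta).$$

The function $\rho/\Delta$ and its first two $\theta$-derivatives are bounded by absolute constants, and $\partial\rho/\partial r\le2$. The radial function of a union of such discs is the supremum of their radial functions.

It follows that $|(X^{\Delta+2\eta}\setminus X^\Delta)\cap T|\le CA\Delta\eta\le C(\eta/\Delta)|T|$ for every set $X$ and every $\eta\le\Delta/2$. For the first family, put $\eta=c\zeta\epsilon\Delta$ and take $X^{\Delta+\eta}$ for one view $X$ in each of the $\nu(\eta)$ classes.

For the second family, let $\rho$ be the radial function of any nonempty union of $\Delta$-discs centred in one square. Then $\rho/\Delta+C\theta^2$ is convex, bounded and Lipschitz on $[0,2\pi]$, uniformly. By (F4), $\exp O(\xi^{-1/2})$ sets suffice to approximate all such unions from outside, with excess area $O(\xi\Delta^2)$. Choose one such set, or the empty set, for each kept square, and take the union. This gives $\exp O(A\xi^{-1/2})$ sets, with excess area $O(\xi|T|)$. Put $\xi=c\zeta\epsilon$. $\square$

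## Lower bounds - Objects with prescribed views

Let the camera look along the third coordinate axis from near $v_*=(0,0,-3)$. An image point $x$ corresponds to the direction $(x,1)$. Seen from $v_*$, the sphere $\|s\|=1/2$ has a circular outline $O$ of radius $1/\sqrt{35}$. It surrounds the square $\Omega=[-\frac1{10},\frac1{10}]^2$, at distance more than $0.02$.

For $m\ge4$, put $D=\lfloor(m-4)/6\rfloor$. Let $J=\binom{D+3}3$ in the opaque model, and $J=k\binom{D+3}3$ in the transparent model. In both, $J\ge cM$.

A *switch* is a pair $(x,Z)$, where $x\in\Omega$ and $Z\subset\mathbb R^3$ is an open solid elliptic cylinder parallel to $(x,1)$.

**Lemma 6.** *Take at most $J$ switches $(x_j,Z_j)$, whose points $x_j$ may repeat. Let $W\subset\mathbb R^3$ be a finite set missing every $\partial Z_j$, and let $\eta>0$. There are an object of degree $(k,m)$ and a number $\lambda>0$ such that, for each $w\in W$, the view from $v_*+\lambda w$ is admissible and is within Hausdorff distance $\eta$ of*

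$$O\cup\{x_j:\ w\notin Z_j\}.\tag{3}$$

*In the opaque model, the object has smooth boundary and is defined by one polynomial inequality.*

**Proof:** We may assume that there is at least one switch. First suppose that there are at most $\binom{D+3}3$. We build a single body that works in both models.

*Step 1: cones.* Let $p_j^0$ be the first point of the sphere $\|s\|=1/2$ on the ray from $v_*$ in direction $(x_j,1)$. Take the open cone with apex $p_j^0$ spanned by the ellipse $v_*+\lambda(Z_j\cap(x_j,1)^\perp)$. In the coordinates $w=(v-v_*)/\lambda$, it tends to $Z_j$ as $\lambda\to0$.

Fix $\lambda$ so small that $v_*+\lambda w$ lies in the cone when $w\in W\cap Z_j$, and outside its closure when $w\in W\setminus Z_j$. We may also assume that the viewpoints, and the closed cone apart from its apex, lie strictly on the outer side of the tangent plane at $p_j^0$. These properties survive a small translation of the cone and a small change of the plane. Finally, we take $\lambda$ small enough that the poses are admissible, and that the images of the outline and of the $p_j^0$ move by less than $\eta/3$.

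*Step 2: a base surface.* Let

$$g(s)=\|s\|^2-r^2+\beta s_1^{2D+2},$$

with $r$ close to $1/2$ and $\beta>0$ small. The surface $g=0$ is smooth, convex and $C^1$-close to the sphere.

The polynomial $g$ has the form $s_3^2+s_2^2+p(s_1)$ with $p\ne0$. It is irreducible over $\mathbb C$, because $s_2^2+p(s_1)$ is not a square. So any polynomial that vanishes on an open patch of the real surface is divisible by $g$. In particular, no nonzero polynomial of degree at most $D$ vanishes on a patch.

We can therefore choose points $p_j$ on $g=0$, close to $p_j^0$, that impose independent conditions on polynomials of degree at most $D$. Indeed, at each stage some nonzero such polynomial vanishes at the earlier points, and we choose the next point outside its zero set. Translate the cones to have apexes $p_j$.

Let $L_j$ be polynomials of degree at most $D$ with $L_j(p_i)=1$ for $i=j$ and $0$ otherwise. Replacing $L_1$ by $1-\sum_{j>1}L_j$, we may assume that $\sum_jL_j\equiv1$.

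*Step 3: bumps.* Choose linear coordinates $y=y^{(j)}$, centred at $p_j$, such that $y_3=\nabla g(p_j)\cdot(s-p_j)$ and the $j$-th cone is

$$y_1^2+y_2^2<3y_3^2,\qquad y_3>0.$$

This is possible because the plane $y_3=1$ cuts the cone in an ellipse. Define

$$q=\sum_jL_j^4\,\|y^{(j)}\|^2,\qquad V_\tau=\{gq\le\tau\},$$

where $\tau>0$ is a small regular value of $gq$. The degree of $gq$ is at most $6D+4\le m$.

The polynomial $q$ vanishes at each $p_j$, and $q=\|y\|^2+O(\|y\|^3)$ there. Since $\sum L_j=1$, it is at least a positive constant times the squared distance to $\{p_j\}$. So $V_\tau$ is compact and shrinks to $\{g\le0\}$ as $\tau\to0$. In particular, it lies between two concentric balls of radius close to $1/2$. The boundary of its silhouette therefore passes close to every point of $O$.

*Step 4: the other contours.* Fix a viewpoint $v=v_*+\lambda w$. The contour points are the zeros on $\partial V_\tau$ of

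$$H(s)=(v-s)\cdot\nabla(gq)(s),$$

which does not depend on $\tau$. On $g=0$ we have $H=q\,(v-s)\cdot\nabla g$. Thus, as $\tau\to0$, contour points accumulate only at the $p_j$ and on the contour of the base surface, whose image is close to $O$.

Let $d$ be the $y^{(j)}$-coordinates of $v$, so that $d_3>0$. Near $p_j$ we have $gq=y_3\|y\|^2+O(\|y\|^4)$, and hence

$$H=d_3(y_1^2+y_2^2+3y_3^2)+2y_3(d_1y_1+d_2y_2)+O(\|y\|^3).\tag{4}$$

The quadratic form in (4) is positive definite if $d_1^2+d_2^2<3d_3^2$, that is, if $w\in Z_j$. In that case a fixed neighbourhood of $p_j$ has no contour point for any $\tau>0$.

If $w\notin Z_j$, the form is indefinite. It is positive at $y=d$, and negative at some vector with $y_3>0$. Join these two directions by a path of unit vectors $e$ with $e_3>0$. Along $y=te$ we have $gq=e_3t^3+O(t^4)$. For small $\tau$, the equation $gq=\tau$ therefore has a unique small positive root $t$, which is continuous in $e$.

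This gives a path in $\partial V_\tau$ along which $H$ changes sign, and which shrinks to $p_j$ as $\tau\to0$. Since $gq>0$ on the segment $[v,p_j)$, the path starts at the first point of $V_\tau$ on the ray from $v$ to $p_j$.

Fix any narrow cone about this ray, and take $\tau$ so small that the path lies in it. If the cone had no visible contour point, Lemma 1 would put the whole path in the sheet of first points. This is impossible, since $H\ne0$ on that sheet. So a contour appears near $x_j$ in both models. This proves (3) for a single body.

*Step 5: several bodies.* In the transparent model, split the switches into at most $k$ groups of size at most $\binom{D+3}3$. Use a common $\lambda$, and a different radius $r$ for each group. For small $\beta$ and $\tau$, the resulting smooth surfaces $f_i=g_iq_i-\tau_i=0$ are disjoint. The compact object $\{\prod_if_i\le0\}$ has their union as its boundary, so its view is the union of their views. $\square$

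We call the sets (3) *ideal views*. As $\eta\to0$, the actual extended boundaries converge to the ideal ones in the area of the symmetric difference. For fixed $N$, the laws of the data then converge in total variation. Since $W$ is finite, it suffices to prove lower bounds for ideal views, with strict margins in error and probability.

## Localization - The number of data features

### The order of growth

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, in either model, if $0<\epsilon,\delta,\Delta\le c_0$, $m\ge4$ and $M\ge(\epsilon\Delta)^{-3}$, then*

$$N^*=\Theta\!\left(\frac{\min\{\ln M,\ \Delta^{-2}\epsilon^{-1/2}\}+\ln(1/\delta)}{\epsilon}\right),$$

*with absolute implied constants. The upper bound holds for all $k,m\ge1$ if $\ln M$ is replaced by $\ln(M/(\epsilon\Delta))$.*

**Proof:** The upper bounds follow from Lemmas 4 and 5 with $\zeta=1/2$.

*The pictures.* Let $h=\kappa\Delta\sqrt\epsilon$, where $\kappa$ is a large absolute constant, and take $c_0$ so small that $h\le\Delta/2$. Fill $\Omega$ with horizontal rows, $3\Delta$ apart. On each row put dots at spacing $h$, alternately *permanent* and *optional*, with permanent dots at both ends. There are $n_0=\Theta(1/(h\Delta))$ optional dots.

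The $\Delta$-disc of an optional dot adds a region to the union of the permanent discs. This region lies within horizontal distance $h/2$ of the dot, so different dots add disjoint regions. Its area is

$$2\int_{-h/2}^{h/2}\left(\sqrt{\Delta^2-x^2}-\sqrt{\Delta^2-(h-|x|)^2}\right)dx\ \in\ \left[\frac{h^3}{2\Delta},\frac{h^3}{\Delta}\right].$$

Let $d=\min\{n_0,\lfloor\frac14\log_2M\rfloor\}$. Form $d$ groups of $\lfloor n_0/d\rfloor$ optional dots, and discard the rest. The groups add disjoint regions $R_1,\dots,R_d$ of equal area. Their total area is $\Lambda=\Theta(\kappa^2\epsilon)$.

For $\sigma\in\{0,1\}^d$, picture $\sigma$ consists of $O$, the permanent dots, and the groups selected by $\sigma$. Its extended boundary is

$$T_\sigma=T_{\mathbf 0}\cup\bigcup_{\sigma_i=1}R_i,\qquad c\le|T_\sigma|\le1.$$

Choose $\kappa$ so that $\Lambda/16>3\epsilon$.

*The object.* Choose distinct points $w_\sigma$ on a circle in the plane $w_3=0$. For each $\sigma$, some open disc in that plane contains all the other points and has $w_\sigma$ outside its closure. For each dot $x$ of picture $\sigma$, introduce a switch whose cylinder is swept out by this disc in direction $(x,1)$. The ideal view at $w_\sigma$ is then picture $\sigma$.

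The number of switches is at most $3n_02^d\le CM^{2/3}M^{1/4}$. This is at most $J$ when $c_0$ is small, so Lemma 6 applies.

*Indistinguishability.* Consider any procedure that outputs a set $\hat T$. Say that it *fails* if $|\hat T\triangle T_\sigma|\ge\Lambda/16$.

The laws of the data for neighbouring $\sigma$ are within total variation distance $N\Lambda/(d|T_{\mathbf 0}|)$. This is at most $1/2$ when $N\le cd/\epsilon$. Estimate $\sigma_i$ by whether $\hat T$ covers at least half of $R_i$. By (F5), for some $\sigma$ at least $d/8$ bits are wrong with probability at least $1/8$. Each wrong bit costs area at least $\Lambda/(2d)$. So the procedure fails with probability at least $1/8>\delta$.

Next compare $\sigma=\mathbf 0$ with $\sigma=\mathbf 1$. The law of the data under $\mathbf 1$ dominates $e^{-N\Lambda/|T_{\mathbf 0}|}$ times its law under $\mathbf 0$, and no output succeeds for both. So one of the two failure probabilities is at least $\frac12e^{-N\Lambda/|T_{\mathbf 0}|}$. This exceeds $\delta$ when $N\le c\ln(1/\delta)/\epsilon$.

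Thus, for a sufficiently accurate object $V$ from Lemma 6 and $N\le c\max\{d,\ln(1/\delta)\}/\epsilon$, no procedure achieves $|\hat T\triangle T|\le2\epsilon|T|$ with confidence $1-\delta$ at all of these $2^d$ poses.

With $N\ge N_V$, however, such a procedure exists: return a consistent extended boundary of least area among these poses. Then $|\hat T|\le|T|$, and with probability at least $1-\delta$ we have $|T\setminus\hat T|\le\epsilon|T|$. Together these give $|\hat T\triangle T|\le2\epsilon|T|$. The lower bound on $N_V$ follows. $\square$

The proof also shows that the lower bound applies to every recognition method, if its error is measured by the relative symmetric difference.

### The leading constant

**Theorem 2.** *Fix $\delta\in(0,1)$, let $m\ge4$, and let the parameters vary so that*

$$M\to\infty,\qquad\epsilon\to0,\qquad\Delta\ln M=o(\epsilon),\qquad\ln(1/\Delta)=o(\ln M).\tag{5}$$

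*Then, in either model,*

$$(2-o(1))\frac{\ln M}\epsilon\ \le\ N^*\ \le\ (3+o(1))\frac{\ln M}\epsilon.$$

*In the transparent model with $m$ fixed,*

$$N^*=(2+o(1))\frac{\ln k}{\epsilon}.$$

For example, (5) holds with $\epsilon=1/\ln M$ and $\Delta=(\ln M)^{-3}$.

**Proof:** Under (5), $\ln(1/(\epsilon\Delta))=o(\ln M)$. Both upper bounds follow from Lemmas 4 and 5, since $\zeta$ and $\gamma$ can be arbitrarily small. For the lower bound we obtain $M^{2-o(1)}$ useful poses from $O(M)$ switches.

*The switches.* Let $L=\lfloor1/(30\Delta)\rfloor$ and $n=\lfloor J/(3L^2)\rfloor=M^{1-o(1)}$. For a very small $\omega>0$, put

$$x_{ij}=(3\Delta i,\ \omega j),\qquad 1\le i\le L,\quad 0\le j\le(L+1)n.$$

There are at most $3L^2n\le J$ such points. For $a,b\in\{1,\dots,n\}$, let $w_{ab}$ be a unit vector orthogonal to all the vectors $(3\Delta t,\ \omega(a+bt),\ 1)$ with $t\in\mathbb R$.

The distance from $w_{ab}$ to the line $\mathbb R(x_{ij},1)$ equals 1 if $j=a+bi$, and is less than 1 otherwise. Let $Z_{ij}$ be the open circular cylinder about this line, with radius so slightly below 1 that

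$$w_{ab}\notin Z_{ij}\iff j=a+bi.$$

The further point $w_0=(0,2,0)$ lies outside the closures of all these cylinders.

As $\omega\to0$, the points $x_{ij}$ of column $i$ merge into the dot $(3\Delta i,0)$. The approximation argument after Lemma 6 lets us work with these merged dots. Let $T$ be the extended boundary of $O$ together with all $L$ dots. The dots contribute disjoint discs of equal area. They make up a fraction $\theta\ge c$ of $T$.

Fix $\zeta>0$, and let $p=(1+\zeta)\epsilon/\theta$. Keep all switches with $j=0$, and delete each of the others independently with probability $p$. The view at $w_0$ then has extended boundary $T$, and we take it as the true view. The view at $w_{ab}$ contains $O$, and contains dot $i$ exactly when switch $(i,a+bi)$ is kept.

*A consistent pose exists.* Draw

$$N=\left\lfloor\frac{2\ln n}{(1+\zeta)^4\epsilon}\right\rfloor$$

points from $T$, independently of the deletions. Let $I$ be the set of columns whose discs are hit. With probability tending to 1, $\#I\le(1+\zeta)\theta N$. Condition on such data. Since $p\to0$, each pair $(a,b)$ is eventually consistent with probability

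$$\pi_0=(1-p)^{\#I}\ \ge\ e^{-(1+\zeta)^3\epsilon N}\ \ge\ n^{-2/(1+\zeta)}.$$

Two different pairs use at most one common switch, and each pair shares a switch with at most $Ln$ others. The number $Y$ of consistent pairs therefore satisfies

$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac1{n^2\pi_0}+\frac{L}{n(1-p)}\ \longrightarrow\ 0.$$

So a consistent pair exists with probability tending to 1.

*That pose has a large error.* Take the first consistent pair in a fixed order. This choice depends only on the deletions in the columns of $I$. Hence the number of dots it lacks is binomial with parameters $L-\#I$ and $p$.

By (5), $\#I\le N=o(L)$ and $pL\to\infty$. So the error of this pose is $(1+o(1))p\theta=(1+\zeta+o(1))\epsilon$ in probability.

Thus, with probability tending to 1 over the data and the deletions, some consistent pose has error above $(1+\zeta/2)\epsilon$. By averaging, the same holds for some fixed choice of deletions. Take $\omega$, and then $\eta$, small enough, and apply Lemma 6. The resulting object has $N_V>N$. Since $\zeta$ was arbitrary and $\ln n=(1-o(1))\ln M$, the lower bound follows. $\square$

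## Conclusion

For a camera that keeps its distance, and for objects with $m\ge4$ and $M\ge(\epsilon\Delta)^{-3}$, we determined the worst-case number of data features up to an absolute constant. Occlusion removes the dependence on the number of faces. Location error puts a ceiling on the dependence on algebraic complexity. Below that ceiling, logarithmic growth is forced by objects that are nearly spherical surfaces.

In the range (5), the leading constant is exactly 2 for transparent objects of fixed degree $m\ge4$. We have not determined it for growing degree. For opaque objects, Theorem 2 places the coefficient of $\epsilon^{-1}\ln m$ between 6 and 9. Our lower bounds also leave the degrees $m\le3$ open.
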